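# A Short Proof of the Ji–Potra–Tapia–Zhang Convergence Theorems for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Key Words:** Monotone linear complementarity problems, convex quadratic programming, interior-point methods, iteration bounds, superlinear convergence.

## Abstract

Ji, Potra, Tapia and Zhang gave a primal-dual interior-point algorithm for monotone linear complementarity problems and convex quadratic programs. From a strictly feasible point with gap $2^{O(L)}$, and with its neighborhood and centering constants fixed, it reduces the gap to $2^{-L}$ in $O(nL)$ iterations. If the iterates converge to a strictly complementary solution and one parameter is large enough, each complementarity product tends to zero Q-superlinearly. We give a short, self-contained proof of both statements. The proof also shows that a restriction imposed on the centering parameter for the second statement is unnecessary.

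## 1 Introduction

Zhang and Tapia [9] showed that a primal-dual interior-point algorithm for linear programming (LP) can combine a polynomial iteration bound with a superlinear local rate. Ji, Potra, Tapia and Zhang [4] carried their algorithm over to convex quadratic programming (QP) and the monotone linear complementarity problem (LCP). The complexity proof in [4] passes through seven lemmas. The local result, which assumes convergence to a strictly complementary solution, depends on two other papers. It applies a convergence theorem of Zhang, Tapia and Potra [10], and it takes from [9] the proof that the centering parameter tends to zero. Following [9], it also requires that parameter to keep a prescribed distance from $2n$ exceptional values at each iteration. We know of no other proof for this algorithm.

Ji, Potra and Huang [3] and Ye and Anstreicher [8] studied a different method, of predictor-corrector type. For that method, [8] obtains an $O(\sqrt nL)$ bound and, whenever a strictly complementary solution exists, quadratic convergence. These results do not cover the algorithm of [4]. The local analysis in [8], like the textbook treatment in [7, Chapter 7], rests on showing that the Newton step is of the order of the gap. That requires a separate study of the variables that stay positive.

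In this paper, we prove Theorem 4.1, Corollary 4.1 and Theorem 5.2 of [4] from one two-line lemma. Two observations account for the savings.

1. After a step, the vector of complementarity products is a nonnegative combination of the old vector and a nearly constant one. Convexity then yields a single estimate for the gap, which gives both the global and the local rate. The theorem of [10] is not needed.
2. Applied to the difference between the Newton step and the step to the limit point, the lemma forces the centering parameter to zero. Neither the exceptional values of [4, 9] nor the estimate of [8] is needed.

Several ingredients are borrowed. The lemma is the standard scaled norm estimate (see [5] and the proof of [4, Lemma 3.3]). The expansion of the products is usual in long-step methods [7, Chapter 5]. Our bound on its quadratic term, and the resulting step threshold, are those of [4, Lemmas 4.3 and 4.4]. The limit of the scaled Newton step is familiar from work on indicators [2] and from [8]. Comparing a computed step with the exact displacement to a target is classical for Newton's method, and related comparisons for interior-point methods appear in Nesterov and Tunçel [6] and Allamigeon et al. [1]. Our contribution is the short argument built from these ingredients. No outside result is used in the proofs.

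As in [4], the problem is

$$
F(x,y)=\begin{pmatrix}Mx+Ny-h\\ xy\end{pmatrix}=0,\qquad (x,y)\ge 0, \tag{1.1}
$$

where $M,N\in\mathbf R^{n\times n}$ and $x,y,h\in\mathbf R^n$. Products and quotients of vectors are taken componentwise. Our standing assumption is monotonicity:

$$
Mu+Nv=0\quad\Longrightarrow\quad u^Tv\ge 0. \tag{1.2}
$$

This holds for every problem treated in [4]. For LCP, $N=-I$ and $M$ is positive semidefinite, so $u^Tv=u^TMu\ge0$. For the QP of minimizing $c^Tx+\frac12x^TQx$ subject to $Ax=b$, $x\ge0$, one takes

$$
M=\begin{bmatrix}A\\-BQ\end{bmatrix},\qquad N=\begin{bmatrix}0\\B\end{bmatrix},\qquad h=\begin{pmatrix}b\\Bc\end{pmatrix}.
$$

Here $A$ has full row rank, the rows of $B$ are a basis of $\ker A$, and $Q$ is symmetric and positive semidefinite on $\ker A$. Then $Mu+Nv=0$ means that $u\in\ker A$ and $v-Qu\perp\ker A$, so $u^Tv=u^TQu\ge0$. LP is the case $Q=0$.

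A pair is *strictly feasible* if $Mx+Ny=h$ and $(x,y)>0$. A solution is *strictly complementary* if $x+y>0$. We write $z_k^i$ for component $i$ of a vector $z$ at iteration $k$, $e$ for the vector of ones, $\operatorname{ave}(z)=e^Tz/n$, and $\|\cdot\|$ for the Euclidean norm.

Sections 2 and 3 describe the algorithm and its parameters. Section 4 proves the complexity bound and Section 5 the local rate. Section 6 contains final comments.

## 2 Algorithm

For a strictly feasible pair $(x_k,y_k)$, put

$$
\mu_k=\frac{x_k^Ty_k}{n},\qquad w_k=\frac{x_ky_k}{\mu_k},\qquad S_k=\{(p,q): M(x_kp)+N(y_kq)=0\}.
$$

Thus $\operatorname{ave}(w_k)=1$. The subspace $S_k$ consists of the relative steps $(\Delta x/x_k,\Delta y/y_k)$ that preserve the linear equations.

**Lemma 2.1** *Every $(p,q)\in S_k$ satisfies $\operatorname{ave}(w_kpq)\ge0$ and*

$$
\min(w_k)\,\big(\|p\|^2+\|q\|^2\big)\le\sum_{i=1}^n w_k^i\,(p^i+q^i)^2. \tag{2.1}
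$$

**Proof:** The first claim is (1.2) with $u=x_kp$ and $v=y_kq$. For the second, expand the squares and discard the sum of the cross terms, which is nonnegative by the first. □

The map $(p,q)\mapsto p+q$ is therefore injective on $S_k$. Since $\dim S_k\ge n$, it is a bijection onto $\mathbf R^n$. This justifies Step 1 below.

**Algorithm 1** *Start from a strictly feasible $(x_0,y_0)$ and repeat the following for $k=0,1,\ldots$*

**Step 1** *Find the pairs $(p_k^N,q_k^N)$ and $(p_k^C,q_k^C)$ in $S_k$ with*

$$
p_k^N+q_k^N=-e,\qquad p_k^C+q_k^C=e/w_k. \tag{2.2}
$$

**Step 2** *Select $\sigma_k\in(0,1)$ and put $(p_k,q_k)=(p_k^N,q_k^N)+\sigma_k(p_k^C,q_k^C)$.*

**Step 3** *Select a step-length $\alpha_k$.*

**Step 4** *Put $x_{k+1}=x_k(e+\alpha_kp_k)$ and $y_{k+1}=y_k(e+\alpha_kq_k)$.*

Multiplying (2.2) by $x_ky_k$ gives $y_k\Delta x+x_k\Delta y=-x_ky_k$ for the first pair and $y_k\Delta x+x_k\Delta y=\mu_ke$ for the second. So these are the Newton and centering steps of [4], in relative form.

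## 3 Choices of Parameters

The rules are those of [4]. Fix constants

$$
0<\gamma\le\min\big(\tfrac12,\min(w_0)\big),\quad \Gamma\ge\max\big(2,\max(w_0)\big),\quad 0<\sigma<1,\quad \rho^l=\frac{\gamma^2\sigma}{2n},\quad \rho^u\ge2\rho^l.
$$

(The further condition $\Gamma<n$ of [4] will not be needed.) In describing iteration $k$ we suppose that

$$
(x_k,y_k)\ \text{is strictly feasible}\qquad\text{and}\qquad \gamma e\le w_k\le\Gamma e. \tag{3.1}
$$

This is true for $k=0$, and Theorem 4.1 supplies the induction step.

We begin with the step-length. Let $f_k(\alpha)=x_ky_k(e+\alpha p_k)(e+\alpha q_k)$ be the vector of products after a step of length $\alpha$, and let $\mu_k(\alpha)$ be its average. Put $d_k=w_kp_kq_k/\sigma_k$. By (2.2),

$$
f_k(\alpha)/\mu_k=(1-\alpha)\,w_k+\alpha\sigma_k\,(e+\alpha d_k), \tag{3.2}
$$

$$
\mu_k(\alpha)/\mu_k=1-\alpha+\alpha\sigma_k\big(1+\alpha\operatorname{ave}(d_k)\big), \tag{3.3}
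$$

and $\operatorname{ave}(d_k)\ge0$ by Lemma 2.1.

**Procedure 1**

**Step 1** *Select $\gamma_k\in[\gamma,\frac12]$ and $\Gamma_k\in[2,\Gamma]$ with $\gamma_ke\le w_k\le\Gamma_ke$.*

**Step 2** *Let $\bar\alpha_k$ be the least $\alpha\in(0,1]$ at which $\min(f_k(\alpha))=\gamma_k\mu_k(\alpha)$ or $\max(f_k(\alpha))=\Gamma_k\mu_k(\alpha)$. If neither equation has a root there, let $\bar\alpha_k=1$.*

**Step 3** *Let $\alpha_k$ minimize $\mu_k(\alpha)$ on $[0,\bar\alpha_k]$.*

By (3.3), $\mu_k(\alpha)$ is convex, has degree at most two, and has negative slope at $0$. Hence $\alpha_k$ is the smaller of $\bar\alpha_k$ and the unconstrained minimizer, if there is one. This is formula (3.16) of [4].

The centering parameter is governed by

$$
\omega_k=\max\big\{\,|p^iq^i| : p\in\{p_k^N,p_k^C\},\ q\in\{q_k^N,q_k^C\},\ 1\le i\le n\,\big\}. \tag{3.4}
$$

If $\omega_k=0$, then by (2.2) each pair $((p_k^N)^i,(q_k^N)^i)$ is $(-1,0)$ or $(0,-1)$. The full Newton step then solves (1.1), so we take it and stop. Otherwise we proceed as follows.

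**Procedure 2**

**Step 1** *Put $\rho_k^u=\min(\rho^u,\sigma/\omega_k)$.*

**Step 2** *Select $\rho_k\in[(\rho^l+\rho_k^u)/2,\ \rho_k^u]$ and put $\sigma_k=\rho_k\omega_k$.*

For the two pairs in (2.2), the right side of (2.1) equals $n$ and $\sum_i1/w_k^i$, respectively. Both are at most $n/\gamma$, so

$$
\|p_k^N\|,\ \|q_k^N\|,\ \|p_k^C\|,\ \|q_k^C\|\ \le\ \sqrt n/\gamma. \tag{3.5}
$$

Thus $\omega_k\le n/\gamma^2$ and $\rho_k^u\ge2\rho^l$. The interval in Procedure 2 is therefore nonempty, and

$$
\rho_k\ge\rho_k^u/2\ge\rho^l,\qquad 0<\sigma_k\le\min(\sigma,\rho^u\omega_k). \tag{3.6}
$$

**Algorithm 2** *Run Algorithm 1 with $\sigma_k$ from Procedure 2 and $\alpha_k$ from Procedure 1, stopping at an exact solution if $\omega_k=0$.*

## 4 Polynomiality

Define

$$
t_k=\min\Big(1,\frac{\rho_k}{12\Gamma}\Big),\qquad \delta=\frac{\gamma^2\sigma(1-\sigma)^3}{24\Gamma}.
$$

**Theorem 4.1** *Assume (1.2). Each iteration of Algorithm 2 that does not stop is well defined, preserves (3.1), and satisfies*

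$$
1-\alpha_k\ \le\ \frac{\mu_{k+1}}{\mu_k}\ \le\ 1-(1-\sigma_k)^3t_k\ \le\ 1-\frac{\delta}{n}. \tag{4.1}
$$

**Proof:** By (3.4), $|p_k^iq_k^i|\le(1+\sigma_k)^2\omega_k<4\omega_k$. Since $\sigma_k=\rho_k\omega_k$, this gives

$$
|d_k^i|<\frac{4\Gamma}{\rho_k}\le\frac1{3t_k}. \tag{4.2}
$$

Let $0<\alpha\le t_k$. The components of $e+\alpha d_k$ lie in $(\frac23,\frac43)$, so each is more than half and less than twice their average. Hence $e+\alpha d_k$ satisfies strictly all the inequalities that define the convex cone

$$
K=\{z:\ \gamma_k\operatorname{ave}(z)\le z^i\le\Gamma_k\operatorname{ave}(z)\ \text{ for all } i\}.
$$

Since $w_k\in K$, (3.2) shows that $f_k(\alpha)$ also satisfies them strictly. By continuity, $\bar\alpha_k$ exists, $\bar\alpha_k\ge t_k$, and $f_k(\alpha)\in K$ throughout $[0,\bar\alpha_k]$.

On that interval $\mu_k(\alpha)>0$ by (3.3), so $f_k(\alpha)>0$. The factors $1+\alpha p_k^i$ and $1+\alpha q_k^i$ therefore never vanish, and so remain positive. This proves (3.1) for $k+1$.

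The first inequality in (4.1) is immediate from (3.3). For the second, compare the minimizer $\alpha_k$ with the admissible value $\alpha=(1-\sigma_k)t_k$. By (4.2), $\alpha\operatorname{ave}(d_k)\le1-\sigma_k$, so

$$
\frac{\mu_{k+1}}{\mu_k}\le1-\alpha+\alpha\sigma_k(2-\sigma_k)=1-(1-\sigma_k)^3t_k.
$$

The third holds because (3.6) gives $\sigma_k\le\sigma$ and $t_k\ge\rho^l/(12\Gamma)$. □

**Corollary 4.1** *Assume (1.2), and let $x_0^Ty_0\le2^{\nu L}$ with $\nu,L>0$. Algorithm 2 reaches a feasible pair with $x^Ty\le2^{-L}$ within $\lceil(1+\nu)nL/\delta\rceil$ iterations. For fixed $\gamma,\Gamma,\sigma,\nu$, this is $O(nL)$.*

**Proof:** Unless an exact solution has been found, $x_k^Ty_k\le(1-\delta/n)^k\,2^{\nu L}\le2^{\nu L-k\delta/n}$. □

## 5 Superlinear Convergence

Estimate (4.1) gives a superlinear rate as soon as $\sigma_k\to0$ and $t_k\to1$. We obtain both by showing that $\omega_k\to0$.

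**Theorem 5.1** *Assume (1.2), and let Algorithm 2 generate an infinite sequence $\{(x_k,y_k)\}$. Suppose that*

(i) *the sequence converges to a strictly complementary solution $(x_*,y_*)$ of (1.1);*

(ii) $\rho^u\ge24\Gamma$.

*Then, for every $i$, the product $x_k^iy_k^i$ tends to zero Q-superlinearly.*

**Proof:** The relative step to the limit point,

$$
(a_k,b_k)=\Big(\frac{x_*-x_k}{x_k},\ \frac{y_*-y_k}{y_k}\Big),
$$

belongs to $S_k$. If $x_*^i>0$, then $a_k^i\to0$ and $b_k^i=-1$. If $y_*^i>0$, then $b_k^i\to0$ and $a_k^i=-1$. By (i) every index is of one of these two kinds, so $a_k+b_k\to-e=p_k^N+q_k^N$. Apply (2.1) to the pair $(p_k^N-a_k,\ q_k^N-b_k)\in S_k$. Since $\gamma e\le w_k\le\Gamma e$, we get

$$
p_k^N-a_k\to0,\qquad q_k^N-b_k\to0. \tag{5.1}
$$

Fix an index $i$ with $x_*^i>0$. By (5.1), $(p_k^N)^i\to0$. Also $p_k^i\to0$, because $\alpha_kp_k^i=x_{k+1}^i/x_k^i-1\to0$ while $\alpha_k\ge\delta/n$ by (4.1). Consequently

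$$
\sigma_k(p_k^N)^i\to0\qquad\text{and}\qquad\sigma_k(p_k^C)^i=p_k^i-(p_k^N)^i\to0.
$$

By (3.5), $q_k^N$ and $q_k^C$ are bounded. So each of the four products with index $i$ in (3.4), multiplied by $\sigma_k$, tends to zero. For an index with $y_*^i>0$, exchange the roles of $(x,p)$ and $(y,q)$. It follows that

$$
\rho^l\omega_k^2\le\sigma_k\omega_k\to0,
$$

and hence $\omega_k\to0$.

Now (3.6) gives $\sigma_k\to0$. For large $k$ we also have $\rho_k^u=\rho^u$, so $\rho_k\ge\rho^u/2\ge12\Gamma$ and $t_k=1$. For such $k$, (3.1) and (4.1) give

$$
\frac{x_{k+1}^iy_{k+1}^i}{x_k^iy_k^i}\le\frac\Gamma\gamma\cdot\frac{\mu_{k+1}}{\mu_k}\le\frac\Gamma\gamma\big(1-(1-\sigma_k)^3\big)\le\frac{3\Gamma}{\gamma}\,\sigma_k\to0. \tag{5.2}
$$

□

Theorem 5.2 of [4] reaches this conclusion under (i), (ii) and one more hypothesis, numbered (5.3) there. It requires $\sigma_k$ to stay a prescribed distance from all the numbers $-(p_k^N)^i/(p_k^C)^i$ and $-(q_k^N)^i/(q_k^C)^i$. Theorem 5.1 permits every choice in Procedure 2, so it contains that theorem.

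The quadratic rate obtained in [9] for nondegenerate LP also extends to (1.1).

**Corollary 5.1** *If the hypotheses of Theorem 5.1 hold and $F'(x_*,y_*)$ is nonsingular, then each $x_k^iy_k^i$ tends to zero Q-quadratically.*

**Proof:** The matrices $F'(x_k,y_k)^{-1}$ are bounded, so the unscaled Newton and centering steps are $O(\mu_k)$. For each $i$, one of $x_k^i,y_k^i$ has a positive limit. Every product in (3.4) thus has one factor that is $O(\mu_k)$ and one that is bounded by (3.5). Hence $\sigma_k\le\rho^u\omega_k=O(\mu_k)$. Insert this in (5.2) and use $\mu_k\le x_k^iy_k^i/\gamma$. □

## 6 Concluding Remarks

Both convergence properties of the algorithm of [4] follow from estimate (4.1). The bounds $\rho_k\ge\rho^l$ and $\sigma_k\le\sigma$ turn it into the $O(nL)$ iteration count. Under the hypotheses of Theorem 5.1, the limit $\omega_k\to0$ turns it into a superlinear rate. The problem data enter these arguments only through the monotonicity property (1.2).

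The rule that keeps $\sigma_k$ away from exceptional values can be deleted from the algorithm. We have kept the other hypotheses of the local theorem of [4], including convergence of the iterates, and make no claim about removing them.
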